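# Redrawing Rejected Batches: Sharp Limits for AdaBatchGrad under Exact Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a batch fails its approximated tests, AdaBatchGrad discards it and draws a larger one. The published $O(LR^2/\varepsilon)$ guarantee treats the resulting gradient as unbiased. It is biased, and we determine what this costs on smooth convex problems with bounded variance when the exact norm test holds at every iteration. With the tolerances of the original experiments, there is no uniform convergence rate, even in dimension two. For arbitrary tolerances, the rate is polynomially worse than $1/T$. We then require the $k$-th batch size to be at least $M_k$. The rate $1/T$ returns if $\sum_k(kM_k)^{-1/3}<\infty$, and for inner product tolerance $\theta=1$ this condition is also necessary. For that tolerance and the critical growth $M_k\asymp k^2$, the worst-case error is $\Theta(\log^3T/T)$.

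## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\ f(w)=\mathbb E_\xi f(w,\xi),$$
where $f$ is convex and $L$-smooth and has a minimizer $w^*$ with $\|w_1-w^*\|\le R$. Sample gradients are unbiased, and their variance satisfies $v(w)\le\sigma^2$.

AdaBatchGrad, proposed by Ostroukhov et al. [1], takes the steps
$$w_{t+1}=w_t-\eta_tg_t,\qquad \eta_t=\frac{\alpha}{\big(\beta+\sum_{s<t}\|g_s\|^2\big)^{1/2+\tau}},\qquad 0\le\tau<\tfrac12,\tag{1.1}$$
with the step size of Li and Orabona [4]. Its batch size is set by the tests of Bollapragada, Byrd and Nocedal [2].

**Definition 1.** Let $X_1,\dots,X_m$ be sample gradients with average $\bar g$, and let $X_i^\perp$ be the component of $X_i$ orthogonal to $\bar g$. For $\theta,\nu>0$ put
$$\hat m=\frac1{m-1}\max\left\{\frac{\sum_i\langle X_i-\bar g,\bar g\rangle^2}{\theta^2\|\bar g\|^4},\ \frac{\sum_i\|X_i^\perp\|^2}{\nu^2\|\bar g\|^2}\right\}.$$
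The batch passes the *approximated inner product and orthogonality tests* if $\hat m\le m$. If $\bar g=0$, any fixed convention giving a finite $\hat m$ may be used.

**Definition 2.** The *exact norm test* holds at $w$ for batch size $m$ if $v(w)\le\omega^2m\|\nabla f(w)\|^2$.

For $\omega\le\min\{\theta,\nu\}$, this implies the exact inner product and orthogonality tests with tolerances $\theta$ and $\nu$.

According to [1], the method needs $O(LR^2/\varepsilon)$ iterations when the exact norm test always holds, and it keeps the AdaGrad rate otherwise. Both arguments assume that $g_t$ is conditionally unbiased. However, a batch that passes is used, while a batch that fails is replaced. This raises the following question.

*How fast must the batch grow for redrawing to be harmless?*

### 1.1 Motivation

Every rejection enlarges the batch, so one might expect rejections to be too few to matter. But a batch can fail narrowly, and then its size grows by only one. Thus $T$ iterations can contain order $T$ rejections at batch sizes of order $T$. Each shifts the gradient by about $\sigma/\sqrt T$, and all the shifts can point in the same direction.

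#### 1.1.1 Selection bias example

Take $\theta=1.5$, as in the experiments of [1]. Let $a$ be slightly below $-1/3$. Let a scalar sample equal $a+m$ with probability $0.48/m$, and $a$ otherwise.

The true gradient is about $0.147$. The batch mean has variance below $0.48$, so the exact norm test holds with $\omega=5$. A batch fails precisely when it contains one large sample, and the next size is then $m+1$.

This event has probability at least $0.297$, and on it the batch mean exceeds the true gradient by $0.52$. Redrawing therefore lowers the expectation by more than $0.154$. On average, the method moves uphill.

### 1.2 Contribution

We impose floors $M_1<M_2<\cdots$ on the successive batch sizes. The published method is the case $M_k=M_1+k-1$. Put
$$H_T=\sum_{k=1}^T(kM_k)^{-1/3}.$$

- For any rejection rule, we prove the error bound $O(H_T^3/T)$ whenever $\sum_k1/M_k<\infty$.
- For the published method with $\theta=1.5$ and $\omega=5$, we construct, for every large $T$, a two-dimensional problem with constant error after $T$ iterations.
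- For all $\theta,\nu,\omega>0$, floors $M_k\asymp k^r$ guarantee the rate $1/T$ if and only if $r>2$.
- For $\theta=1$, the rate $1/T$ is guaranteed if and only if $H_T$ is bounded. The bound $H_T^3/T$ is then tight for all floors growing at least quadratically.

### 1.3 Structure

Section 2 reviews earlier work. Section 3.1 fixes the setting, Section 3.2 proves the upper bound, and Sections 3.3 and 3.4 prove the lower bounds. Appendix A proves three auxiliary lemmas.

## 2 Related work

### 2.1 Adaptive batch size

The norm test was proposed in [3], and the other two tests in [2]. The guarantees in [1, 2, 5] concern unbiased batches that satisfy exact tests. Implementations differ in how they treat a failed batch: [1, 2] redraw it, [5] uses it and enlarges the next one, and [6] adds samples to it. The method in [7] can choose the size from the preceding batch.

The bias of means under data-dependent sampling is well known in statistics; see, for example, [13]. We know of no earlier analysis of its effect on the rate of the redrawing methods.

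### 2.2 Adaptive step size and inexact gradients

Attia and Koren [8] use rare two-point noise to move AdaGrad away from a minimizer. Ou and Wang [9] prove lower bounds for AdaGrad on convex problems, including examples with finite variance. We also use rare two-point noise, but the mechanism differs. Those examples have unbiased updates, and unbiased updates under the exact norm test do give the rate $1/T$ in probability.

Schmidt, Le Roux and Bach [10] show that summable gradient errors preserve the rate $1/T$. This does not yield our upper bound, because the bias scales as the square root of the rejection probability. Relative gradient errors are studied in [11, 12]. There the error is part of the oracle, whereas here the algorithm creates it from an unbiased oracle.

We use the discounting argument of Robbins and Siegmund [14]. We also record past samples in an auxiliary coordinate, a device familiar from generalization lower bounds such as [15].

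## 3 Main Results

### 3.1 Background information

> **Algorithm 1: AdaBatchGrad with floors**
>
> Input: $w_1$ and integers $2\le M_1<M_2<\cdots$. Set $k=1$ and $m=M_1$. For $t=1,2,\dots$:
> 1. Draw $m$ samples at $w_t$, and compute $\bar g$ and $\hat m$.
> 2. If $t=1$ or $\hat m\le m$, set $g_t=\bar g$.
> 3. Otherwise *reject*: increase $k$ by one, set $m=\max\{\lceil\hat m\rceil,M_k\}$, and let $g_t$ be the average of $m$ new samples.
> 4. Take the step (1.1).

A rejection gives $\lceil\hat m\rceil\ge m+1$, so the floors $M_k=M_1+k-1$ have no effect. With them, Algorithm 1 is Algorithm 3 of [1], with batch sizes rounded up.

Let $m_t$ and $k_t$ be the values of $m$ and $k$ at the start of iteration $t$. Let $\mathbb E_t$ denote expectation given the history up to that moment, and let $p_t$ be the conditional probability of rejection. Write
$$\mu_t=\nabla f(w_t),\qquad \bar w_T=\frac1T\sum_{t\le T}w_t,\qquad B=2(1+\omega^2).$$

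Call a problem *$T$-admissible* if it meets the assumptions of Section 1 and, almost surely, the exact norm test holds at $(w_t,m_t)$ for all $t\le T$. The test then also holds for the size of every redrawn batch.

Let $\mathcal E(T)$ be the supremum of the median of $f(\bar w_T)-f^*$ over all $T$-admissible problems. Our lower bounds hold with probability at least $0.8$, and hence also in expectation. The constants $c,C>0$ may depend on $L,R,\sigma,\omega$ and the algorithm's parameters, including the floors. They never depend on $T$ or $d$.

**Lemma 1.** On a $T$-admissible problem, the bias $b_t=\mathbb E_tg_t-\mu_t$ satisfies
$$b_t=-\mathbb E_t[(\bar g-\mu_t)\mathbf 1_{\rm reject}],\qquad \|b_t\|^2\le p_t\min\Big\{\omega^2\|\mu_t\|^2,\frac{\sigma^2}{M_{k_t}}\Big\}.$$
Moreover, $\mathbb E_t\|g_t\|^2\le B\|\mu_t\|^2$.

*Proof.* Given the first batch, the redrawn average has mean $\mu_t$. This proves the identity. Cauchy–Schwarz then gives $\|b_t\|^2\le p_tv(w_t)/m_t$, and $m_t\ge M_{k_t}$. Each of the two batch averages has second moment at most $(1+\omega^2)\|\mu_t\|^2$. ∎

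### 3.2 AdaBatchGrad with floors: upper bound

We use the step size condition of [1, Section 3.3].

**Theorem 1.** Let $4L\eta_1(1+\omega^2)\le1$ and $0<\rho<1/3$. On every $T$-admissible problem, with probability at least $1-2\rho$,
$$f(\bar w_T)-f^*\le\frac{6}{\rho\,\eta_TT}\left(R^2+\frac{10B\eta_1^2\sigma^2H_T^3}{\rho^2}\right).$$
If $\sum_k1/M_k<\infty$, then $\eta_T\ge c(\rho)>0$ with probability at least $1-\rho$, and therefore $\mathcal E(T)\le CH_T^3/T$. These statements hold for any rule that decides which batches to reject.

*Proof.* Put $D_t=\|w_t-w^*\|$ and $\delta_t=f(w_t)-f^*$. We have $2LB\eta_t\le1$ and $\|\mu_t\|^2\le2L\delta_t$. Convexity, smoothness and Lemma 1 give
$$\mathbb E_tD_{t+1}^2\le D_t^2-\eta_t\delta_t+2\eta_t\|b_t\|D_t,\tag{3.1}$$
$$\mathbb E_t\delta_{t+1}\le\delta_t-\tfrac12\eta_t\|\mu_t\|^2+\eta_t\|b_t\|^2.\tag{3.2}$$

The usual potential for gradient descent weights $\delta_t$ by $t$. That weight is too large if the first rejections come late, so we use a counter that can pause.

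Write $h_k=(kM_k)^{-1/3}$, $H=H_T$ and $\Gamma=4BH/\rho$. The sequence $h_k$ decreases, $1/M_k=kh_k^3$, and $kh_k\le H$ for $k\le T$.

Set $A_0=0$. Call iteration $t$ a *tick* if $A_{t-1}+1\le\Gamma/h_{k_t}$. Put $A_t=A_{t-1}+1$ at a tick, and $A_t=A_{t-1}$ otherwise. Then $A_t\le\Gamma/h_{k_t}$ always, and $A_t\ge\Gamma/(2h_{k_t})$ when $t$ is not a tick.

Let $V_t=D_t^2+\frac12A_{t-1}\eta_t\delta_t$. Since $\eta_{t+1}\le\eta_t$, inequalities (3.1) and (3.2) give
$$\mathbb E_tV_{t+1}\le V_t-\tfrac12\eta_t\delta_t+\Big[2\eta_t\|b_t\|D_t-\tfrac14A_t\eta_t^2\|\mu_t\|^2\Big]+\tfrac12A_t\eta_t^2\|b_t\|^2.\tag{3.3}$$

Abbreviate $k=k_t$, and put $a_t=\rho p_th_k/H$. If $t$ is not a tick, use $\|b_t\|\le\omega\sqrt{p_t}\|\mu_t\|$ and maximize over $\|\mu_t\|$. The bracket is then at most
$$4\omega^2p_tD_t^2/A_t\le a_tD_t^2.$$
At a tick, the bracket is at most
$$2\eta_1\sigma\sqrt{p_t/M_k}\,D_t\le a_tD_t^2+\frac{\eta_1^2\sigma^2H}{\rho}\,kh_k^2.$$
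The last term of (3.3) is at most $\frac12\Gamma H\eta_1^2\sigma^2p_th_k$. Hence
$$\mathbb E_tV_{t+1}\le(1+a_t)V_t-\tfrac12\eta_t\delta_t+e_t,\tag{3.4}$$
where
$$e_t=\eta_1^2\sigma^2H\Big(\frac{kh_k^2}{\rho}\mathbf 1_{\rm tick}+\frac\Gamma2p_th_k\Big).$$

Each value of $k$ sees at most one rejection, so $\mathbb E\sum_{t\le T}p_th_{k_t}\le H$. At the $j$-th tick we have $h_k\le\Gamma/j$, which implies $kh_k^2\le\sum_{i\le T}\min\{h_i,\Gamma/j\}^2$. Therefore
$$\sum_{\text{ticks }t\le T}k_th_{k_t}^2\le\sum_{i\le T}\int_0^\infty\min\{h_i,\Gamma/x\}^2\,dx=2\Gamma H.$$
It follows that $\mathbb E\sum_te_t\le10B\eta_1^2\sigma^2H^3/\rho^2$ and $\mathbb E\sum_ta_t\le\rho$.

Multiply (3.4) by the predictable factor $\Pi_t=\prod_{s\le t}(1+a_s)^{-1}$ and sum:
$$\tfrac12\,\mathbb E\sum_{t\le T}\Pi_t\eta_t\delta_t\le R^2+10B\eta_1^2\sigma^2H^3/\rho^2.$$
By Markov's inequality, $\Pi_T\ge1/e$ with probability at least $1-\rho$. A second use of Markov's inequality, followed by convexity, proves the first claim.

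Finally, (3.2) and Lemma 1 give
$$\mathbb E\sum_{t\le T}\eta_t\|g_t\|^2\le B\Big(LR^2+2\eta_1\sigma^2\sum_{k\le T}\frac1{M_k}\Big).$$
With $S=\sum_{t<T}\|g_t\|^2$, the sum on the left is at least $\alpha S/(\beta+S)^{1/2+\tau}$. This tends to infinity with $S$. So if $\sum_k1/M_k<\infty$, then $S\le C(\rho)$ with probability at least $1-\rho$. ∎

If failed batches are kept, then $b_t=0$, and (3.1)–(3.2) give the rate $1/T$ in probability without any floors. The losses proved next are therefore caused by redrawing.

### 3.3 Redrawing can reverse the gradient

A law with mean $\mu$ is *$m$-marginal* if:

- it has at most two support points;
- its variance is strictly below $\omega^2m\|\mu\|^2$;
- every batch of size $m$ has $\bar g\ne0$ and $\hat m\in[0,m)\cup(m,m+1)$.

We also count the point mass at zero as marginal. With such laws, a rejection moves the batch size exactly to the next floor, so $m_t=M_{k_t}$.

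In the next two lemmas, $g$ is the gradient returned after testing a batch of size $m$.

**Lemma 2.** For every $\theta>1$ there are $\omega_0(\theta)$ and $\kappa>0$ with the following property. If $\omega>\omega_0(\theta)$, $m\ge2$ and $\mu>0$, then some $m$-marginal law on $\mathbb R$ with mean $\mu$ has $\mathbb Eg\le-\kappa\mu$. One can take $\omega_0(1.5)<5$.

**Lemma 3.** Fix $\theta,\nu,\omega>0$. Let $a=2$ if $\theta=1$, and $a=1$ otherwise. There are $\epsilon_0,C>0$ with the following property. For all $m\ge2$, $0<\epsilon\le\epsilon_0$, $\mu\ne0$ and unit vectors $e\perp\mu$, some $m$-marginal law on $\operatorname{span}\{\mu,e\}$ with mean $\mu$ satisfies
$$\mathbb Eg=\chi\mu+\epsilon\|\mu\|e,\qquad \chi\in[\tfrac12,\tfrac32],\qquad \mathbb P(\text{reject})\le C\epsilon^a.$$

A *script* for $f$ chooses at iteration $t$ an $m_t$-marginal law with mean $\nabla f(x_t)$. The choice may depend on the gradients used so far, and on past and current batch and step sizes. The next lemma turns a script into an ordinary problem with i.i.d. samples. Put $\Lambda=\min\{L\eta_1,1/B\}$.

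**Lemma 4.** Let $f$ be convex and $\Lambda$-smooth on $\mathbb R^d$, with minimum $f(0)=0$, and let $\|x_1\|\le C_0$. Consider a script whose laws have variance at most $C_0$. Suppose that for every predictable choice of step sizes in $[\frac12,1]$, with probability at least $0.9$,
$$\sum_{t\le T}\|g_t\|^2\le C_0\qquad\text{and}\qquad f(\bar x_T)\ge\varepsilon.$$
Then on some $T$-admissible problem in $\mathbb R^{d+1}$, Algorithm 1 has error at least $c(C_0)\,\varepsilon$ with probability at least $0.8$.

Both constructions use the Huber function $\phi_s$, defined by $\phi_s(0)=0$ and $\phi_s'(u)=\operatorname{sign}(u)\min\{\Lambda|u|,s\}$. In its *linear zone* $u\ge s/\Lambda$, we have $\phi_s'(u)=s$ and $\phi_s(u)\ge su/2$. A script *aborts* by returning exact gradients from then on.

**Theorem 2.** Let $\theta>1$, $\nu>0$ and $\omega>\omega_0(\theta)$. For all large $T$,
$$\mathcal E(T)\ge c\,T/M_T,$$
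and a problem in $\mathbb R^2$ attains this bound. In particular, the published method has $\mathcal E(T)\ge c$.

*Proof.* Take $f=\phi_s$ with $s=M_T^{-1/2}$, and $x_1=10\sqrt B+1+1/\Lambda$. Return the exact gradient at $t=1$. Afterwards use Lemma 2, and abort if $x_t$ leaves the linear zone. All variances are at most $\omega^2M_Ts^2=\omega^2$.

Since $M_T\ge T$, we have $\mathbb E\sum_{t\le T}g_t^2\le BTs^2\le B$. By the inequalities of Markov and Kolmogorov, with probability at least $0.98$,
$$\sum_{t\le T}g_t^2\le100B,\qquad \max_{t\le T}\Big|\sum_{j\le t}\eta_j(g_j-\mathbb E_jg_j)\Big|\le10\sqrt B.$$
On this event, induction shows that the script never aborts and that
$$x_t\ge1/\Lambda+\kappa s(t-2)/2\qquad(2\le t\le T).$$
For large $T$ this gives $f(\bar x_T)\ge\kappa s^2T/16$. Apply Lemma 4. ∎

### 3.4 Lower bound for all tolerances

For small $\omega$, the bias cannot reverse the gradient. It can still push the iterate along directions in which $f$ is nearly flat. Let $q=2/3$ if $\theta=1$, and $q=1$ otherwise. Define
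$$H_{q,T}=\sum_{k\le T}k^{q-1}M_k^{-q/2}.$$
Thus $H_{2/3,T}=H_T$ and $H_{1,T}=\sum_{k\le T}M_k^{-1/2}$.

**Theorem 3.** Let $\theta,\nu,\omega>0$. The following hold for large $T$, with examples of dimension $O(\log T)$.

1. If $M_k\asymp k^r$ with $1\le r<2$, then $\mathcal E(T)\ge cT^{-1+c}$.
2. If $H_{q,T}\to\infty$, then $T\mathcal E(T)\to\infty$.
3. If $\inf_kM_k/k^2>0$, then $\mathcal E(T)\ge cH_{q,T}^{2/q}/T$.

*Proof.* We work in stages. While coordinate $i$ descends, the bias increases all later coordinates.

**Parameters.** Let $Q=10^6$, and let $\gamma>0$ be a sufficiently small constant. Put
$$K_0=0,\qquad K_i=\#\{k:M_k\le M_1Q^{2i}\}\quad(i\ge1).$$
Define rejection budgets by $\kappa_0=0$ and $\kappa_i=\frac12(\kappa_{i-1}+K_i-K_{i-1})$. They satisfy
$$\kappa_1\ge\tfrac12,\qquad\kappa_{i+1}\ge\tfrac12\kappa_i,\qquad\kappa_i\ge\tfrac12(K_i-K_{i-1}),\qquad\sum_{j\le i}\kappa_j\le K_i.$$
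Set $N_1=1$ and
$$u_i=\kappa_iQ^{-i},\qquad\gamma_i=\gamma\min\{1,(u_i/N_i)^{q/2}\},\qquad N_{i+1}=\frac{N_i}{\sqrt{1-\gamma_i^2}}\le2N_i.$$
Let $n$ be the largest integer with $N_{n+1}Q^{n+1}\le2\gamma^{3/2}T$. Then
$$n\asymp\log T,\qquad TQ^{-n}\le CN_{n+1}.\tag{3.5}$$

Define $z,s\in\mathbb R^{n+1}$ by
$$z_i=\frac{\gamma_i}{N_i},\quad s_i=\gamma^{3/2}Q^{-i}\quad(i\le n),\qquad z_{n+1}=\frac1{N_{n+1}},\quad s_{n+1}=\frac{N_{n+1}}{2T}.$$
Subscripts such as $z_{>i}$ denote restriction to the indicated coordinates. Since $z_i^2=N_i^{-2}-N_{i+1}^{-2}$ for $i\le n$, we have $\|z_{\ge i}\|=1/N_i$. Also $s_{i+1}\le s_i/Q$, so $\|s_{>i}\|\le s_i$.

Put $T_i=N_i^2z_i/s_i$. From $u_{i+1}\ge u_i/(2Q)$ we get $z_{i+1}\ge z_i/(4\sqrt Q)$. Consequently,
$$\frac{z_{i+1}}{s_{i+1}}\ge100\,\frac{z_i}{s_i},\qquad T_{i+1}\ge100T_i,\qquad T_1\ge\gamma^{-1/2},\qquad T_{n+1}=2T.\tag{3.6}$$
The exponent $a$ of Lemma 3 satisfies $(1+a)q=2$. So for $i\le n$,
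$$\gamma_i^aT_i=\gamma_i^{1+a}N_i/s_i\le\sqrt\gamma\,\kappa_i.\tag{3.7}$$

**The script.** Let $f(x)=\sum_l\phi_{s_l}(x^{(l)})$, and start at the unit vector $z$. The first iteration is exact. Stage $i\le n$ consists of $n_i=\lceil T_i/10\rceil$ noisy iterations followed by $\lceil4T_i\rceil$ exact ones. Stage $n+1$ consists of all remaining iterations, which are exact.

For $i\le n$, let $e_i$ be the $i$-th coordinate vector and put
$$d_i=z_{>i}-\frac{\langle z_{>i},s\rangle}{s_i}\,e_i.$$
Then $1\le N_{i+1}\|d_i\|\le2$ and $|d_i^{(i)}|\le1/N_{i+1}$.

During the noisy part of stage $i$, we will keep the coordinates $l\ge i$ in their linear zones and keep $\|x_{<i}\|\le s_i$. These properties imply $d_i\perp\mu_t$ and $s_i\le\|\mu_t\|\le2s_i$.

Apply Lemma 3 with $e=-d_i/\|d_i\|$, and write $g_t=X_t\mu_t-Y_td_i$. Choose $\epsilon$ so that
$$\eta_t\mathbb E_tY_t=\frac{N_{i+1}^2-N_i^2}{n_i}=\frac{\gamma_i^2N_{i+1}^2}{n_i}.$$
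The required value satisfies $\epsilon\le80\gamma_i\le\epsilon_0$. Moreover,
$$\mathbb E_tX_t\in[\tfrac12,\tfrac32],\qquad\mathbb E_tX_t^2\le B,\qquad\mathbb E_tY_t^2\le4Bs_i^2N_{i+1}^2.\tag{3.8}$$
In exact iterations put $X_t=1$ and $Y_t=0$.

Abort in stage $i\le n$ as soon as one of the following occurs, where the sums start at the beginning of that stage:

- (A) $|\sum\eta_t(X_t-\mathbb E_tX_t)|>T_i^{3/4}$, or $|\sum\eta_t(Y_t-\mathbb E_tY_t)|>s_iN_{i+1}T_i^{3/4}$;
- (B) $\|x_{<i}\|>s_i$;
- (C) the number of rejections since the start of the run reaches $K_i$.

Before an abort, $m_t\le M_1Q^{2i}$ in stage $i$. Hence every law has variance at most $4\omega^2M_1$.

**The trajectory before an abort.** We verify the linear zones by induction over iterations. Let $U=\sum\eta_tX_t$ and $G=1+\sum\eta_tY_t$, summed from the start of the run. In stage $i$,
$$x^{(l)}=Gz_l-Us_l\qquad(l>i),$$
and this also holds for $l=i$ at the start of the stage.

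Up to and including the noisy part of stage $i$, the martingale part of $G$ has absolute value at most
$$\sum_{j\le i}\gamma_jN_jN_{j+1}T_j^{-1/4}\le N_i^2/10.$$
Thus $|G-N_i^2|\le N_i^2/10$ at the start of stage $i$, and $G\ge0.9N_i^2$ throughout it.

Stage $j\le n$ has at most $5T_j$ iterations and changes $U$ by at most $5T_j$. By (3.6), $|U|\le T_i/10$ at the start of stage $i$, and $|U|\le6T_i$ throughout it. Therefore
$$x^{(l)}/s_l\ge90T_i-6T_i\ge1/\Lambda\qquad(l>i).$$

The ratio $x^{(i)}/s_i$ starts stage $i$ in $[0.8T_i,1.2T_i]$. During the noisy part it changes by at most
$$\tfrac32n_i+2\gamma_iT_i+2T_i^{3/4}\le0.2T_i.$$
So coordinate $i$ also stays in its linear zone during that part.

In the exact part, coordinate $i$ reaches $[0,s_i/\Lambda]$ within $3T_i$ iterations. Each remaining iteration contracts $x_{\le i}$ by a factor of at most $1-\Lambda/2$. At the end of the stage,
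$$\|x_{\le i}\|\le\frac{2s_i}{\Lambda}e^{-\Lambda T_i/2}\le\frac{s_i}{QT_i}.\tag{3.9}$$

**An abort is unlikely.** By (3.8) and Kolmogorov's inequality, (A) occurs in stage $i$ with probability at most $5BT_i^{-1/2}$.

For (B), note that $d_i$ vanishes on the first $i-1$ coordinates and that $\|(\mu_t)_{<i}\|^2\le\Lambda\langle(\mu_t)_{<i},x_{<i}\rangle$. Since $\Lambda B\le1$, (3.8) makes $\|x_{<i}\|^2$ a supermartingale during stage $i$. By (3.9) and the maximal inequality, (B) has probability at most $T_{i-1}^{-2}$ for $i\ge2$. It cannot occur for $i=1$.

For (C), let $J$ count the rejections and let $P=\sum p_t$. By Lemma 3 and (3.7), $P\le\delta K_i$ throughout stage $i$, where $\delta=C\sqrt\gamma$. The process $\delta^{-J}e^{-P/\delta}$ is a supermartingale starting at one. If (C) occurs in any stage, this process reaches $(e\delta)^{-K_i}\ge1/(e\delta)$. So (C) has total probability at most $e\delta$.

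For small $\gamma$, the total probability of an abort is below $0.05$.

**The error.** The first $n$ coordinates decay geometrically in the last stage. Hence the expected sum of $\|g_t\|^2$ before an abort is at most
$$C+C\sum_{i\le n+1}s_i^2T_i\le C+C\sum_iQ^{-i}2^i\le C.$$
By Markov's inequality, this sum is at most a constant $C_0$ with probability at least $0.95$.

Suppose there is no abort. Stage $n$ ends within $T/5$ iterations, and at that moment $x^{(n+1)}\ge1.6Ts_{n+1}$. This coordinate is positive earlier, and it stays above $0.6Ts_{n+1}$ until time $T$. Its average is therefore at least $0.48Ts_{n+1}$, so $f(\bar x_T)\ge N_{n+1}^2/(20T)$. Lemma 4 gives
$$\mathcal E(T)\ge cN_{n+1}^2/T.\tag{3.10}$$

**Growth of $N_i$.** The definition of $N_i$ implies
$$N_{i+1}^q\ge N_i^q+\tfrac q2\gamma^2\min\{N_i^q,u_i^q\}.\tag{3.11}$$
In case 1, $K_i\asymp Q^{2i/r}$, so $\kappa_i\ge cK_i$ and $u_i\ge cQ^{(2/r-1)i}$. By (3.11), $N_i$ grows at least geometrically. Since $n\asymp\log T$, claim 1 follows.

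For the other claims, observe that
$$\sum_{K_{i-1}<k\le K_i}k^{q-1}M_k^{-q/2}\le\frac{(K_i-K_{i-1})^q}{q\,Q^{(i-1)q}}\le Cu_i^q.\tag{3.12}$$
In case 2, this gives $\sum_i\min\{1,u_i^q\}=\infty$. Then $N_i\to\infty$ by (3.11), which proves claim 2.

In case 3, the $u_i$ are bounded, so (3.11) gives $N_{n+1}^q\ge c\sum_{i\le n}u_i^q$. By (3.12), the terms of $H_{q,T}$ with $k\le K_n$ sum to at most $CN_{n+1}^q$. The remaining terms sum to at most $(TQ^{-n})^q/q\le CN_{n+1}^q$, by (3.5). Now (3.10) proves claim 3. ∎

**Corollary 1.** Let $4L\eta_1(1+\omega^2)\le1$. For $\theta=1$ and any $\nu,\omega>0$,
$$\mathcal E(T)=O(1/T)\iff\sum_{k=1}^\infty(kM_k)^{-1/3}<\infty.$$
For floors $M_k\asymp k^r$ and any $\nu>0$, the rates are as follows.

| Growth | Tolerances |Worst-case error $\mathcal E(T)$ |
|---|---|---|
| $r=1$ (published rule) | $\theta>1,\ \omega>\omega_0(\theta)$ | $\Omega(1)$ |
| $1<r<2$ | $\theta>1,\ \omega>\omega_0(\theta)$ | $\Theta(T^{1-r})$ |
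| $1\le r<2$ | any | $\Omega(T^{-1+c})$ |
| $r=2$ | $\theta=1$ | $\Theta(\log^3T/T)$ |
| $r=2$ | any | $\Omega(\log^2T/T)$ and $O(\log^3T/T)$ |
| $r>2$ | any | $\Theta(1/T)$ |

*Proof.* If $\sum_kh_k<\infty$, then $\sum_k1/M_k=\sum_kkh_k^3<\infty$. The sum $H_T$ has order $T^{(2-r)/3}$, $\log T$ and $1$ for $r<2$, $r=2$ and $r>2$, respectively. Combine Theorems 1–3. ∎

## 4 Conclusion

Exact tests do not give AdaBatchGrad the rate of gradient descent, because rejecting a batch biases the update. The rate is restored by keeping the tested batch, or by floors such as $M_k\asymp k^2\log^{3+\epsilon}(k+1)$. For $\theta=1$, the exponent $3+\epsilon$ cannot be lowered to $3$.

Two rates remain undetermined: the power of the logarithm at $r=2$ when $\theta\ne1$, and the polynomial exponent for $r<2$ outside the range of Theorem 2. Our examples use only the assumptions of [1]. They do not settle the problem under uniformly light-tailed noise or individually convex losses.

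## References

1. P. Ostroukhov, A. Zhumabayeva, C. Xiang, A. Gasnikov, M. Takáč, D. Kamzolov. AdaBatchGrad: Combining adaptive batch size and adaptive step size. arXiv:2402.05264, 2024.
2. R. Bollapragada, R. Byrd, J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.* 28, 2018.
3. R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.* 134, 2012.
4. X. Li, F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.
5. T. T.-K. Lau, H. Liu, M. Kolar. AdAdaGrad: Adaptive batch size schemes for adaptive gradient methods. arXiv:2402.11215, 2024.
6. R. Bollapragada, C. Karamanli, S. Wild. Derivative-free optimization via adaptive sampling strategies. arXiv:2404.11893, 2024.
7. *A stochastic gradient method with self-piloted sample sizes.* arXiv:2612.28818, 2026.
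8. A. Attia, T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. arXiv:2302.08783, 2023.
9. W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
10. M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
11. P. Vernimmen, F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
12. A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
13. J. Shin, A. Ramdas, A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.
14. H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
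15. M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

## Appendix A. Auxiliary information

### A.1 Two-point laws

Identify a plane with $\mathbb C$, and scale it so that $\mu=1$. For $z\in\mathbb C$ and $0<\lambda<1$ with $z+\lambda\neq0$, put $y=1/(z+\lambda)$. Let a sample equal $(z+m)y$ with probability $\lambda/m$, and $zy$ otherwise. Its mean is $1$, and its variance is strictly below $m\lambda|y|^2$.

A batch with $j$ samples of the first kind has mean $(z+j)y$. Substituting in Definition 1 gives
$$\frac{\hat m_j}{m}=\frac{j(m-j)}{m-1}\max\left\{\frac1{\theta^2}\Big(\operatorname{Re}\frac1{z+j}\Big)^2,\ \frac1{\nu^2}\Big(\operatorname{Im}\frac1{z+j}\Big)^2\right\}.\tag{A.1}$$
The prefactor is at most $j$, with equality for $j=0,1$. The set $\mathcal J$ of rejected values of $j$ does not depend on $\lambda$. Let $P_j$ be the binomial probability of $j$. The identity in Lemma 1 becomes
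$$\mathbb Eg=1-\Psi y,\qquad\Psi=\sum_{j\in\mathcal J}P_j(j-\lambda).\tag{A.2}$$

**Proof of Lemma 2.** Put $z_0=1/\theta-1\in(-1,0)$. Choose $\lambda\in(-z_0,1)$ with $\lambda+z_0<\lambda(1-\lambda)e^{-\lambda}$, and set $\omega_0=\sqrt\lambda/(\lambda+z_0)$. For $\theta=1.5$, the value $\lambda=0.48$ works and gives $\omega_0<4.73$.

Take a real $z<z_0$ so close to $z_0$ that $\hat m_1\in(m,m+1)$, $y>0$ and $\lambda y^2\le\omega^2$. For $j\ge2$ we have $z+j\ge j(z+1)$, so $\hat m_j\le\hat m_1/j<m$. The law is thus marginal, and $\mathcal J=\{1\}$.

Since $P_1=\lambda(1-\lambda/m)^{m-1}\ge\lambda e^{-\lambda}$, (A.2) gives
$$\mathbb Eg\le1-\frac{\lambda(1-\lambda)e^{-\lambda}}{\lambda+z_0}=:-\kappa<0.\qquad∎$$

**Proof of Lemma 3.** Identify $e$ with $\mathrm i$, and write $z=u+\mathrm ih$ with $h>0$. All batch means are nonzero. The variance condition holds for $\lambda\le\lambda_0:=\min\{\frac12,\omega^2h^2\}$. By (A.2),
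$$\operatorname{Im}\mathbb Eg=\frac{\Psi h}{|z+\lambda|^2},\qquad|\mathbb Eg-1|\le\frac\Psi h,\qquad\mathbb P(\text{reject})\le2\Psi.\tag{A.3}$$
The first expression is continuous in $\lambda$ and tends to zero as $\lambda\to0$.

*Case $\theta\ne1$.* Let $h=1/(2\nu)$. At $u=-1$ we have $\hat m_1=4m$, while all $\hat m_j$ tend to zero as $u\to\infty$. Each equation $\hat m_j=m$ has finitely many solutions in $u$. We can therefore choose $u>-1$ so that $\max_j\hat m_j\in(m,m+1)$ and no $\hat m_j$ equals $m$.

For $j\in\mathcal J$, (A.1) gives
$$j-1\le u+j\le\sqrt j/\min\{\theta,\nu\}.$$
Hence $u$ and the elements of the nonempty set $\mathcal J$ are bounded independently of $m$.

Because $P_j\ge(\lambda/j)^j(1-\lambda)$, the value of $\operatorname{Im}\mathbb Eg$ at $\lambda_0$ is at least a positive constant. Every sufficiently small $\epsilon$ is therefore attained at some $\lambda\le\lambda_0$. There $\Psi\le C\epsilon$, and (A.3) gives the remaining claims.

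*Case $\theta=1$.* Let $h=8\epsilon/\omega^2$. Take $\epsilon_0$ so small that $h<\min\{1/2,\nu/4,\omega^{-2}\}$.

The quantity $\operatorname{Re}(1/(z+1))$ is below $1$ at $u=0$ and above $1$ at $u=-h$. For $u\in[-h,0]$, every batch passes the orthogonality test strictly, because $\sqrt j\,h/(j-h)^2\le4h$ for $j\ge1$. Every batch with $j\ge2$ passes the inner product test strictly, because $j<(j-h)^2$. Choose $u\in(-h,0)$ with $\hat m_1\in(m,m+1)$. Then $\mathcal J=\{1\}$.

At $\lambda_0=\omega^2h^2\le h$, we have $\Psi\ge\lambda_0/4$ and $|z+\lambda_0|^2\le2h^2$. Hence $\operatorname{Im}\mathbb Eg\ge\epsilon$ there, and equality holds at some $\lambda\le\lambda_0$. The rejection probability is at most $\lambda_0=64\epsilon^2/\omega^2$. Finally, $|\mathbb Eg-1|\le\lambda_0/h=8\epsilon\le1/2$ for small $\epsilon_0$. ∎

### A.2 From scripts to i.i.d. samples

**Proof of Lemma 4.** Replace $f$ by $w\mapsto(\varkappa^2/\eta_1)f(w/\varkappa)$, and scale the laws accordingly. Choose $\varkappa>0$ with
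$$\varkappa C_0\le R,\qquad(\varkappa/\eta_1)^2C_0\le\tfrac12\min\{\sigma^2,\beta\}.$$
The new function is $L$-smooth, the tests are unchanged, and the script now applies to steps in $[\eta_1/2,\eta_1]$. Add one coordinate, initially zero, on which $f$ does not depend.

*Recording the history.* Put $\bar m=M_{T+1}$, and fix an integer $n\ge10T\bar m^2$. We build a finite tree whose nodes are histories at the start of iterations $t\le T$. The root is the initial state. Nodes are processed one at a time, in order of $t$. A node with zero gradient gets no noise and no children.

At any other node, give each support point of the scripted law a list of $n$ labelled real *tags* with sum zero. A sample is a draw from the scripted law, with a uniformly chosen tag from the corresponding list as its last coordinate. The inequalities defining a marginal law are strict. So for small enough tags:

- the exact test and the variance bound $\sigma^2$ still hold;
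- the decision and the next batch size are unchanged for every batch of size $m_t$;
- every squared tag is at most $\beta/(2T)$.

The step changes the last coordinate by $-\eta_t\langle\pi,\zeta\rangle$. Here $\zeta$ is the vector of tags, and $\pi$ is the empirical distribution of labels in the batch used.

Batches of size at most $\bar m$ give finitely many $\pi$. Any two such batches leave a label unused in each list. Consequently, distinct $\pi$ define distinct nonzero linear forms on the space of tag lists with sum zero. By avoiding finitely many hyperplanes, choose $\zeta$ so that the resulting values of the last coordinate differ from each other, from zero, and from all values produced at earlier nodes.

The children of the node are the states that are reached with positive probability through a batch without repeated labels and have step size at least $\eta_1/2$. For such a batch, $\pi$ determines both its size and its mean. Thus different nodes lie at different points. Use the tagged laws at these points and exact gradients everywhere else.

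*Admissibility.* Only the node points have noise. It suffices to show that a run at a node point has batch size at least that of the node. This is clear if the run's batch size exceeds $\bar m$.

Otherwise, all the empirical distributions of the run are among those considered above. If its last coordinate ever takes a value belonging to no node, it keeps that value forever. A run at a node point has therefore used the same empirical distributions as the path to that node. Unless the node is the root, the last of these is uniform on as many labels as the node's batch size. The actual batch is at least that large, as required.

*Sample functions.* Only finitely many points are reachable in $T$ iterations. Choose a smooth, $1$-Lipschitz map $\Phi:\mathbb R^{d+1}\to\mathbb R^{d+1}$ that equals the identity near zero and is supported in a small ball. Make the ball so small that its translates to the node points $w_h$ are disjoint and contain no other reachable point.

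Let $\xi=(\xi_h)_h$, where $\xi_h$ has the centred tagged law of node $h$. Define
$$f(w,\xi)=f(w)+\sum_h\langle\xi_h,\Phi(w-w_h)\rangle.$$
These functions have mean $f$ and gradient variance at most $\sigma^2$ everywhere. They produce the prescribed laws at all reachable points.

*Probability.* While the run is in the tree, a label repeats within some batch with total probability at most $T\bar m^2/n\le0.1$. Until the run leaves the tree, its first $d$ coordinates follow the script. Extend that scripted run with step size $\eta_1/2$ afterwards.

On the event in the hypothesis, the first $d$ coordinates contribute at most $\beta/2$ to the sum in (1.1), and so do the tags. Hence $\eta_t\ge\eta_1/2$. With probability at least $0.8$, the two runs therefore agree through iteration $T$, and the error is at least $\varkappa^2\varepsilon/\eta_1$. ∎
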